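# The round complexity of meta-learners for heterogeneous treatment effects over time

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-learners estimate heterogeneous treatment effects (HTEs) over time by calling an arbitrary regression method. Inverse propensity weighting needs one such call, but it requires correct propensities and its variance can be exponential in the horizon $\tau$. G-computation avoids both problems by running $\tau+1$ regressions one after another. We prove that every meta-learner faces this trade-off, and we determine what can be done with $R$ rounds of parallel calls. In a trial that randomizes by a fair coin at every step, the required sample size is $2^{\lfloor\tau/R\rfloor}$ up to polynomial factors. With bounded cumulative weights, the minimax error is the regression rate plus the $R$-th elementary symmetric polynomial of the propensity errors, the latter up to a factor $C^R$. In particular, when all propensity models are wrong, uniform consistency takes exactly $\tau+1$ rounds. The lower bounds allow arbitrary losses, unlimited computation, and exponentially many calls. A parallel doubly robust learner attains them using only least squares.

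## 1 Introduction

Treatments in medicine are often given over many days, and their effect differs between patients. Estimating such effects requires adjusting for covariates that respond to earlier treatments and influence later ones. Frauen et al. (2025) introduced a family of *meta-learners* for this task. These reduce the causal problem to regressions that any machine learning model can solve.

Their learners incur three kinds of cost. (i) **Bias:** history adjustment ignores later confounders, and the inverse-propensity-weighted (IPW) learner inherits the errors of its propensity models. (ii) **Variance:** products of inverse propensities can grow exponentially with the horizon $\tau$. (iii) **Sequential computation:** the regression-adjustment and doubly robust (DR) learners fit a chain of $\tau+1$ regressions, each of which must wait for the previous one.

The third cost looks avoidable. With finitely many Markov states, G-computation is a product of matrices and takes $O(\log\tau)$ parallel multiplications. Sequence models can also fit all time steps in one training run. One might therefore hope for a meta-learner with the guarantees of G-computation and only a few training rounds.

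We show that no such meta-learner exists. Rounds can be saved only by accepting bias or variance, and we determine both exchange rates (Table 1).

**Table 1.** Rounds of regression that are necessary and sufficient. Section 5 gives the conditions.

| Propensity models | Goal | Rounds |
|---|---|---|
| Wrong at every step | Uniform consistency | $\tau+1$ |
| Wrong at $j$ unknown steps | Uniform consistency | $j+1$ |
| Uniformly accurate to $n^{-\gamma}$ | Root-$n$ rate | $\min\{\tau+1,\lceil 1/(2\gamma)\rceil\}$ |
| Constant total error on a fine time grid | Regression rate | $(\frac12+o(1))\log n/\log\log n$ |
| Known, from a fair-coin trial | Sample size polynomial in $\tau$ | $\Theta(\tau/\log\tau)$ |

Our **contributions** are: (1) We prove lower bounds on the number of rounds that apply to all meta-learners. To our knowledge, they are the first of their kind for time-varying treatments. (2) We give a parallel DR-learner that attains them. (3) We obtain one formula for the number of rounds in terms of overlap, propensity error, and sample size. It also applies to average effects.

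## 2 Related work

**Learners for the time-varying setting:** The backward chain of regressions goes back to Robins (1986) and Bang & Robins (2005). It is retained by Frauen et al. (2025) and by later orthogonal learners (Hess et al., 2026; Garriga et al., 2026). Neural implementations include Shirakawa et al. (2024) and Chen et al. (2026). Closest to our upper bound are the sequentially doubly robust estimators of Luedtke et al. (2017) and Rotnitzky et al. (2017), which regress DR pseudo-outcomes backward in $\tau+1$ rounds. We use their pseudo-outcomes and their bias identity.

**Simultaneous updates:** Repeatedly updating all time points is the idea behind self-consistency and recursive imputation for censored data (Efron, 1967; Zhu & Kosorok, 2012). It also underlies multi-step methods in reinforcement learning (Munos et al., 2016). Our learner belongs to this family. What we add is an error bound for each number of rounds and a proof of its optimality.

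**Lower bounds for black-box estimation:** Structure-agnostic theory bounds the accuracy obtainable from black-box nuisance estimates in static problems (Balakrishnan et al., 2023; Jin & Syrgkanis, 2024; Gu, 2026). It does not count rounds. Foster et al. (2022) and Jia et al. (2024) construct offline problems that are statistically hard for every algorithm, whereas G-computation solves our instances efficiently. Golowich et al. (2024) show that regression oracles do not suffice for online exploration.

**Proof techniques:** Hiding latent states in a large covariate space follows Robins & Ritov (1997), Foster et al. (2022), and Jia et al. (2024). Revealing one layer per round follows lower bounds for pointer chasing (Nisan & Wigderson, 1993) and parallel optimization (Nemirovski, 1994). A similar $\log/\log\log$ dependence on precision occurs in Hamiltonian simulation (Berry et al., 2014). Our main new ingredient is a confounded process in which treatment selection exactly cancels all dependence between non-adjacent layers.

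## 3 Problem setup

**Data-generating process:** We label the time of prediction as $0$ and observe $n$ independent trajectories $(H_0,A_0,\dots,H_\tau,A_\tau,Y)$ from a law $P$. The history $H_{k+1}$ consists of $H_k$, the treatment $A_k$, and new covariates. The outcome satisfies $|Y|\le1$. We write $\|\cdot\|$ for the $L^2(P)$ norm.

Fix a treatment sequence $\bar a=(a_0,\dots,a_\tau)$ and put
$$I_k=\mathbb 1\{A_k=a_k\},\qquad \pi_k=P(I_k=1\mid H_k),\qquad \mathcal T_kf=E[f\mid H_k,I_k=1].$$
The response functions are $\mu_{\tau+1}=Y$ and $\mu_k=\mathcal T_k\mu_{k+1}$. Let $P^{(k)}$ be the law under which treatment is assigned as in $P$ before time $k$ and follows $\bar a$ from time $k$ on.

**Causal estimands:** We use the usual identifying conditions.

**Assumption 1 (Identifiability).** Consistency, positivity, and sequential ignorability hold for $\bar a$.

Then $\mu_0=E[Y(\bar a)\mid H_0]$ is the conditional average potential outcome (Robins, 1986). A conditional average treatment effect (CATE) is the difference of two such functions. We state results for $\mu_0$. The upper bounds transfer to CATEs by running the learner for both sequences in parallel. In our hard instances, changing $a_0$ makes $\mu_0$ zero, so the lower bounds hold for that CATE as well.

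**Meta-learners:** The base learner consists of classes $\mathcal F_k$ of functions of $H_k$ with values in $[-1,1]$. Being model-agnostic means having access to these classes only by fitting them.

**Definition 1.** A *call* specifies a time $k$ and a total order on functions of $H_k$. It returns the first element of $\mathcal F_k$ in that order. An *$R$-round meta-learner* sees the data and working propensities $\hat\pi_1,\dots,\hat\pi_\tau$. It makes at most $q$ calls in $R$ batches and then outputs an estimate. Each batch may depend on all earlier answers. Computation and randomization are unrestricted.

A call can thus minimize any loss, with any weights, penalties, or pseudo-outcomes, on real or synthetic data. We treat the $\hat\pi_k$ as fixed functions, for example fitted on a separate sample. The IPW-learner then uses one round, and G-computation (the PI-RA-learner of Frauen et al.) uses $\tau+1$.

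More generally, a call of *width* $w$ orders tuples of functions at up to $w$ distinct times and returns the first tuple in the product of their classes. This permits joint training of several time steps. The width is one unless stated otherwise.

## 4 A meta-learner with few rounds

Consider a window of times $s\le k<t$, where $t\le\tau+1$, and suppose a terminal function $f_t$ is given. Choose a look-ahead $L\ge1$ and let $\ell(k)=\min\{k+L,t\}$. For functions $f=(f_j)$, define
$$W_{k,j}=\prod_{i=k+1}^{j}\frac{I_i}{\hat\pi_i},\qquad \tilde Y_k(f)=f_{k+1}+\sum_{j=k+1}^{\ell(k)-1}W_{k,j}\,(f_{j+1}-f_j).\tag{1}$$
This is the DR pseudo-outcome, started at $k+1$ and stopped at $\ell(k)$.

• **Parallel DR-learner.** Take disjoint folds of sizes $n_r=\lfloor n/(2(R-r+1)^2)\rfloor$ for $r=1,\dots,R$. Set $f^{(0)}_k=0$ for $k<t$, and keep $f_t$ fixed throughout. In round $r$, for all $k$ in the window simultaneously, compute
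$$f_k^{(r)}\in\arg\min_{g\in\mathcal F_k}\sum_{\text{fold }r}I_k\big(\tilde Y_k(f^{(r-1)})-g(H_k)\big)^2 .$$
Return $f_s^{(R)}$. The *basic version* uses the whole horizon as its window, with $f_{\tau+1}=Y$ and $L=\tau+1$. Its first round is an IPW-learner.

• **Windowed version.** Divide the horizon into windows and process them from last to first, on disjoint parts of the sample. The output of each window is the terminal function of the preceding one. Windows of length one give G-computation.

## 5 Theoretical analysis

Fix $\Gamma\ge2$. Positive constants $c,C$ depend only on $\Gamma$ unless stated otherwise.

**Assumption 2 (Overlap and propensity error).** We have $\pi_0\ge e^{-2\Gamma}$. For $1\le k\le\tau$ and given numbers $0\le\lambda_k\le\kappa_k\le\Gamma$,
$$e^{-\kappa_k}\le\hat\pi_k\le1,\qquad |\log(\pi_k/\hat\pi_k)|\le\lambda_k .$$

Put $K=\sum_k\kappa_k$ and $\Lambda=\sum_k\lambda_k$. Then $e^K$ bounds the cumulative weights, and $\Lambda$ is the total propensity error.

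**Assumption 3 (Base learner).** Each class has at most $2^m$ elements, for an integer $m$. With $\mathcal F_{\tau+1}=\{Y\}$:

(i) *Closure:* $\mathcal T_k\mathcal F_{k+1}\subseteq\mathcal F_k$ for all $k$.

(ii) *Coverage:* $\|f-g\|_{L^2(P^{(k)})}\le\Gamma\|f-g\|$ for $k<j$ and $f,g\in\mathcal F_j$.

These are standard conditions under which G-computation needs only polynomially many samples (see Chen & Jiang, 2019). Imposing them strengthens the lower bounds.

Let $\mathcal E_R$ be the minimax value of $(E\|\hat\mu-\mu_0\|^2)^{1/2}$ over $R$-round meta-learners. The worst case is over covariate spaces, laws, working propensities, and classes satisfying Assumptions 1–3. Only the law and the classes are unknown to the meta-learner. All results hold for every call budget with
$$(\tau+1)^2\le q,\qquad 16\,w\,q^2\le2^m .$$
The budget may thus be exponential in $m$. Some limit is needed, because a learner that has enumerated the classes has no further use for calls.

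**Theorem 1 (Number of rounds).** *Fix $\alpha\in(0,\frac12)$. Let $\kappa_k=\kappa>0$ and $\lambda_k=\lambda$ for all $k$, and let $\tau,m\le n^{(1-2\alpha)/8}$. Let $R^*$ be the least $R\ge1$ with $\mathcal E_R\le n^{-\alpha}$. If $\Lambda\le\log n$, then for all sufficiently large $n$,*
$$R^*\asymp\min\left\{\tau+1,\ \ 1+\frac{K}{\log n}+\frac{\log n}{\log\big(e+(\log n)/\Lambda\big)}\right\}.\tag{2}$$
*The last fraction is zero when $\Lambda=0$. If $\Lambda>\log n$, it is replaced by $\Lambda$ in the upper bound and by $\Lambda/\log(e+\Lambda/\log n)$ in the lower bound. The constants and the threshold for $n$ depend only on $\alpha$ and $\Gamma$. The same statements hold for estimating the average $E\mu_0$.*

*Proof.* See Appendix A.5. ∎

**Interpretation of Theorem 1.** The term $K/\log n$ is the cost of low overlap: one round can cross only a stretch of time over which some patients in the sample follow $\bar a$. The last term is the cost of the confounding that the working propensities leave behind. The next two theorems describe each cost more precisely. Write
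$$S_R(\lambda)=\sum_{1\le k_1<\dots<k_R\le\tau}\lambda_{k_1}\cdots\lambda_{k_R},$$
with $S_0=1$ and $S_R=0$ for $R>\tau$.

**Theorem 2 (Rounds and bias).** *Suppose $K\le\Gamma$ and $m\le n$. For every horizon $\tau$ and $1\le R\le\tau+1$,*
$$c\sqrt{m/n}+c^RS_R(\lambda)\ \le\ \mathcal E_R\ \le\ C\sqrt{m/n}+C^RS_R(\lambda).$$
*The basic parallel DR-learner attains the upper bound without knowing the $\lambda_k$. If closure and coverage are dropped, its bound increases by $C(\epsilon_0+\sum_{k\ge1}\lambda_k\epsilon_k)$, where $\epsilon_k=\min_{f\in\mathcal F_k}\|f-\mu_k\|$.*

*Proof.* See Appendix A.3. ∎

**Interpretation of Theorem 2.** Each round raises the order of the remainder in the propensity errors by exactly one. In (i)–(iii), $\tau$ and $m$ are fixed.

(i) If all $\lambda_k$ are positive constants, no meta-learner with $\tau$ rounds is uniformly consistent. G-computation cannot be shortened by even one round.

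(ii) If exactly $j$ of the $\lambda_k$ are positive constants and the rest are zero, $j+1$ rounds are necessary and sufficient. The learner need not know which models are wrong.

(iii) If $\lambda_k=n^{-\gamma}$, the root-$n$ rate takes exactly $\min\{\tau+1,\lceil1/(2\gamma)\rceil\}$ rounds.

(iv) Let $\lambda_k=\Lambda/\tau$ for a fixed $\Lambda>0$, with $\tau\ge\log n$ and $m=n^{o(1)}$. This describes a bounded error in a discontinuation hazard on a fine time grid. Since $(\Lambda/R)^R\le S_R\le(e\Lambda/R)^R$ for $R\le\tau$, the rate $\sqrt{m/n}$ takes $(\frac12+o(1))\log n/\log\log n$ rounds. This number does not grow with the number of grid points.

The savings in (iii) require propensities that are uniformly accurate. Mean-square accuracy does not suffice.

**Corollary 1.** *Let $\kappa_k=\lambda_k=1$, and additionally require $\|\log(\pi_k/\hat\pi_k)\|\le\delta\le1$ for all $k$. For $R\le\tau$, the minimax error is still at least $\frac12\tanh(1)^R\,\delta$.*

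*Proof.* See Appendix A.3. ∎

Hence a remainder that is a product of mean-square nuisance errors requires all $\tau+1$ rounds.

**Theorem 3 (Rounds and sample size).** *Let $\lambda_k=0$ and $\kappa_k=\kappa$ for all $k$. Allow calls of width $w$, and put $N=wR\le\tau+1$. Then*
$$\mathcal E_R\le CN^{3/2}\sqrt{\frac{m\,e^{\kappa\lfloor\tau/N\rfloor}}{n}},\qquad\text{and}\qquad \mathcal E_R\ge\frac12\quad\text{if}\quad n\le\frac{e^{\kappa\lfloor\tau/N\rfloor}}{8N}.$$

*Proof.* See Appendix A.4. ∎

**Interpretation of Theorem 3.** The exponential sample size of the IPW-learner is shared by all meta-learners with a bounded number of rounds, even without confounding. In a fair-coin trial with $\tau=120$, every four-round meta-learner can fail with thirty million patients. Training $w$ steps jointly saves a factor $w$ in rounds and no more.

**Idea of the lower bounds.** Each patient carries a sign that persists while the patient follows $\bar a$ and finally becomes the outcome. At each time, the sign is encoded in the covariates by an unknown member of $\mathcal F_k$. A call can single out that member only if its values depend on something the meta-learner already knows. We divide time into blocks and remove all dependence across each block, either through low overlap or through treatment selection. Each round then uncovers one more block.

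## 6 Discussion

We determined how the accuracy of meta-learners over time depends on the number of rounds of regression.

**Limitations.** Theorem 1 leaves a factor $\log(e+\Lambda/\log n)$ open when $\Lambda$ is much larger than $\log n$. The lower bound based on confounding is for width one. None of the lower bounds restricts a method that optimizes all time steps jointly. The results concern worst cases over finite classes, and we report no experiments.

**Future directions.** It remains to close the logarithmic gap and to find the exact number of rounds for average effects, where information can travel from both ends of the horizon.

## A Proofs

### A.1 Error of the parallel DR-learner

We begin with a standard bound for least squares.

**Lemma 1.** *Let $\mathcal F$ contain at most $2^m$ functions into $[-1,1]$, and let $f^*\in\mathcal F$ and $D\ge1$. Suppose that*
$$P(I=1\mid H)\ge e^{-2\Gamma},\qquad|\tilde Y|\le2D,\qquad E[\tilde Y^2\mid H,I=1]\le8D.$$
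*Put $b=E[\tilde Y\mid H,I=1]-f^*$. Given $n'\ge0$ independent observations, the least-squares fit on those with $I=1$ satisfies*
$$E\|\hat f-f^*\|^2\le C\big(\|b\|^2+Dm/(n'+1)\big).$$

*Proof.* The case $n'=0$ is trivial. Let $Z_f=I\{(\tilde Y-f)^2-(\tilde Y-f^*)^2\}$ and $d_f=E[I(f-f^*)^2]$. Then
$$EZ_f\ge d_f/2-2\|b\|^2,\qquad|Z_f|\le12D,\qquad EZ_f^2\le72Dd_f.$$
Take $x=1/(288D)$. Since $e^{-y}\le1-y+y^2$ for $|y|\le1$, we have $Ee^{-xZ_f}\le\exp\{-x(d_f/4-2\|b\|^2)\}$. Write $\bar Z_f$ for the sample mean. Summing exponential moments over $f$ and applying Jensen's inequality gives
$$E\max_f\{d_f/4-2\|b\|^2-\bar Z_f\}\le m/(xn').$$
Finally, $\bar Z_{\hat f}\le0$ and $d_f\ge e^{-2\Gamma}\|f-f^*\|^2$. ∎

For a window $[s,t)$ with a fixed $f_t\in\mathcal F_t$, put $\nu_t=f_t$ and $\nu_k=\mathcal T_k\nu_{k+1}$. Closure gives $\nu_k\in\mathcal F_k$. Define
$$G=\Big\lfloor\frac{t-s-1}{L}\Big\rfloor,\qquad\Lambda_0=\sum_{s<j<t}\lambda_j,\qquad D=\max_{s\le k<t}\exp\sum_{k<j<\ell(k)}(\kappa_j+\lambda_j).$$

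**Lemma 2.** *With $n$ observations for this window,*
$$\big(E\|f_s^{(R)}-\nu_s\|^2\big)^{1/2}\le C^{G+1}e^{C\Lambda_0}\sqrt{\frac{Dm}{n}}+e^{\Lambda_0}C^R\sum_{i=(R-G)_+}^{R}S_i(\lambda_{s+1},\dots,\lambda_{t-1}).$$

*Proof.* Write $\ell=\ell(k)$ and $\Lambda_{k,j}=\lambda_{k+1}+\dots+\lambda_j$. Summation by parts in (1) gives
$$\tilde Y_k(f)=\sum_{k<j<\ell}(W_{k,j-1}-W_{k,j})f_j+W_{k,\ell-1}f_\ell.\tag{3}$$

*Moments.* The sequence $W_{k,j}$ starts at $1$ and is nondecreasing until it drops to zero. Hence $|\tilde Y_k|\le2W^*$, where $W^*=\max_{k\le j<\ell}W_{k,j}$. Given $H_k$ and $I_k=1$, the process $W_{k,j}e^{-\Lambda_{k,j}}$ is a nonnegative supermartingale. So $W^*>x$ has conditional probability at most $e^{\Lambda_{k,\ell-1}}/x$. Also $W^*\le\exp\sum_{k<j<\ell}\kappa_j$. Integrating the tail bounds the conditional second moment of $W^*$ by $2D$. Thus Lemma 1 applies.

*Bias.* When $f=\nu$, the $j$-th summand in (1) has mean zero given $(H_j,A_j)$. Hence $\mathcal T_k\tilde Y_k(\nu)=\nu_k$. Put $\Delta_j=f_j-\nu_j$ and $V_{k,j}=\prod_{i=k+1}^j\pi_i/\hat\pi_i$. By linearity, (3), and a change of measure,
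$$\mathcal T_k\tilde Y_k(f)-\nu_k=E^{(k)}\Big[\sum_{k<j<\ell}(V_{k,j-1}-V_{k,j})\Delta_j+V_{k,\ell-1}\Delta_\ell\ \Big|\ H_k\Big].$$
Here $|V_{k,j-1}-V_{k,j}|\le\lambda_je^{\Lambda_{k,j}}$ and $\Delta_t=0$.

*Recursion.* Let $\varepsilon_k^{(r)}=(E\|f_k^{(r)}-\nu_k\|^2)^{1/2}$ for $r\ge1$. Set $\varepsilon^{(0)}_k=1$, which bounds the initial error pointwise. Apply Lemma 1 conditionally on the earlier folds, and then use coverage and the inequalities of Jensen and Minkowski. For some $C_0\ge1$,
$$\varepsilon_k^{(r)}\le C_0\Big[(R-r+1)\sqrt{\frac{Dm}{n}}+\sum_{k<j<\ell}\lambda_je^{\Lambda_{k,j}}\varepsilon_j^{(r-1)}+\mathbb 1\{\ell<t\}\,e^{\Lambda_{k,\ell}}\varepsilon_\ell^{(r-1)}\Big].\tag{4}$$

Unrolling (4) gives a sum over paths $s=k_0<\dots<k_i<t$. A *short* step has length less than $L$ and contributes the factor $\lambda_j$ at its endpoint $j$. A *long* step has length $L$, and a path has at most $G$ of them. The exponential factors along a path multiply to at most $e^{\Lambda_0}$. A path is determined by its number of long steps and the endpoints of its short steps.

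Using $i+1\le2^i$, the paths with $i<R$ steps contribute at most
$$e^{\Lambda_0}C_0(G+1)(2C_0)^G\prod_{s<j<t}(1+2C_0\lambda_j)\sqrt{Dm/n}.$$
The paths with $R$ steps have between $(R-G)_+$ and $R$ short steps. They give the second term of the claim. ∎

For the windowed version, let $s$ range over the first times of the windows. Telescoping gives $f_0-\mu_0=\sum_sE^{(0)}[f_s-\nu_s\mid H_0]$. By coverage,
$$\|f_0-\mu_0\|\le\Gamma\sum_s\|f_s-\nu_s\|.\tag{5}$$

### A.2 The hard instances

**Lemma 3.** *Partition $\{1,\dots,\tau\}$ into consecutive nonempty blocks $\mathcal B_1,\dots,\mathcal B_N$, where $N=wR$. Put $\Lambda_g=\sum_{k\in\mathcal B_g}\lambda_k$ and $K_g=\sum_{k\in\mathcal B_g}\kappa_k$. Then $\mathcal E_R\ge c_0/2$ in each of the following cases:*

*(C) $w=1$ and $c_0=\prod_g\tanh\Lambda_g$.*

*(O) $n\sum_ge^{-K_g}\le1/8$ and $c_0=1$.*

*With $N=2wR+1$ blocks, the same bounds hold for estimating $E\mu_0$.*

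*Proof.* We place a prior on instances and bound the average risk, so we may take the meta-learner to be deterministic.

**Step 1: latent signs.** Let $M=2^{m-1}$ and $t_g=\min\mathcal B_g$. In case (C), put $\theta_{t_g-1}=\tanh\Lambda_g$ for each $g$, and $\theta_k=1$ at all other times. In case (O), put $\theta_k=1$ throughout. Let $c_k=\prod_{j=k}^\tau\theta_j$, which agrees with the stated value of $c_0$.

Each patient carries signs $z_{k,v}$ for $v=1,\dots,M$. The initial signs are independent and uniform, and
$$z_{k+1,v}=z_{k,v}\,\zeta_{k,v},\qquad Y=z_{\tau+1,1}.$$
Given the past and $A_k$, the $\zeta_{k,v}$ are independent signs with mean $\theta_kI_k$. We call chain $1$ *true* and the other chains *decoys*.

Treatments are binary, with $\pi_0=1/2$ and $\hat\pi_k=e^{-\kappa_k}$. In case (O), let $\pi_k=\hat\pi_k$. In case (C), let
$$\pi_k=\hat\pi_k\exp\big(-\lambda_k\,I_{t_g-1}\,\zeta_{t_g-1,1}\big),\qquad k\in\mathcal B_g.$$
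This is a probability because $\lambda_k\le\kappa_k$.

**Step 2: every block cuts the true chain.** Condition on all treatments of one patient. Each propensity involves at most one $\zeta$, so the joint law factorizes and all $z_{0,v}$ and $\zeta_{k,v}$ are conditionally independent. Say that block $g$ is *cut* if $\zeta_{j,1}$ is conditionally uniform for some $j\in\{t_g-1\}\cup\mathcal B_g$. In that case, the true signs before the block are conditionally independent of those after it, including $Y$.

If $I_j=0$ for such a $j$, then $\zeta_{j,1}$ is drawn uniformly and enters no propensity, so the block is cut. Otherwise, in case (C), the conditional probability that $\zeta_{t_g-1,1}=x\in\{\pm1\}$ is proportional to
$$(1+x\tanh\Lambda_g)\,e^{-x\Lambda_g}=1/\cosh\Lambda_g .$$
This does not depend on $x$, so the block is again cut.

In case (C), let $\Omega$ be the sure event. In case (O), let $\Omega$ be the event that every patient deviates from $\bar a$ in every block. Then $\Omega$ is determined by the treatments and has probability at least $7/8$. On $\Omega$, every block is cut for every patient.

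**Step 3: covariates and classes.** For a large integer $J$, draw independent uniform surjections $\phi_k:\{1,\dots,J\}\to\{\pm1\}^M$, with coordinates $\phi_{k,v}$. The covariate $X_k$ is uniform on the preimage of $(z_{k,v})_v$. Set
$$\mathcal F_k=\{\pm c_k\phi_{k,v}(X_k):v=1,\dots,M\}.$$

Each $\phi$ gives a valid instance:

- The latent signs are functions of the observed covariates. Treatment therefore depends only on $H_k$, and Assumptions 1 and 2 hold.
- Closure holds because $\mathcal T_k(c_{k+1}\phi_{k+1,v})=c_k\phi_{k,v}$ and $\mathcal T_\tau Y=c_\tau\phi_{\tau,1}$. In particular, $\mu_0=c_0\phi_{0,1}$.
- Coverage holds with constant $1$. Under $P$ and every $P^{(k)}$, we have $E[z_{j,v}z_{j,v'}]=0$ for $v\ne v'$, since one of the two chains is a decoy with an independent uniform initial sign.

We now simplify the joint law of $\phi$ and the sample. In the *ideal law*, first draw the latent trajectories and treatments. Then, for each $k$, give the $n$ patients distinct uniformly random covariates. Define $\phi_k$ at these points by the latent signs, and by independent uniform signs elsewhere.

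Write $z_k^{(i)}$ for the latent vector of patient $i$. For surjective $\phi$, the likelihood ratio of the actual law to the ideal law is
$$(1+o(1))\prod_{k,i}\frac{J2^{-M}}{|\phi_k^{-1}(z_k^{(i)})|}\qquad(J\to\infty).$$
It tends to $1$ in ideal probability by the law of large numbers. The total variation distance therefore tends to zero, and we may compute probabilities under the ideal law.

Given the data, the sequences $(\phi_{k,v})_k$ are independent over $v$, and the decoy sequences are identically distributed. On $\Omega$, Step 2 gives the following property.

> $(\star)$ Let $\mathcal S$ be a set of at most $w$ times before block $g$. Given the data, the decoys, and all true functions after block $g$, the true functions at the times in $\mathcal S$ have the law of a new independent decoy at those times.

In case (O), this holds because the true chain and the decoys have the same law given the treatments. In case (C), $\mathcal S$ has at most one element, and a single function of either kind is uniformly random.

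**Step 4: a restricted run.** Run the meta-learner with the following modified answers. Suppose a call in round $r$ involves a time before block $w(R-r)+1$. Since the call involves at most $w$ times, it misses one of the blocks
$$w(R-r)+1,\ \dots,\ w(R-r+1).$$
Let $g$ be the first block in this list that it misses. Answer the call after withholding the true functions $\pm c_k\phi_{k,1}$ at all times before block $g$. Answer all other calls normally.

By induction, the transcript through round $r$ involves true functions only from blocks $w(R-r)+1$ onward. In particular, a call that is assigned block $g$ is determined by the data, the decoys, and the true functions after block $g$. So is its restricted answer.

**Step 5: the two runs usually agree.** Add a new independent decoy to all classes and repeat the restricted run. There are now $M$ decoys, and they are exchangeable given the data and the true functions. At most $wq$ functions are returned, so at most $wq$ decoys can be the only source of a returned function. The new decoy has this property with conditional probability at most $wq/M$.

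If the new decoy does not have this property, it changes no answer. Offering it at only some of the times of a call then changes nothing either, because the first element of an ordered set is also first in every subset containing it.

Now fix $i\le q$ and consider the $i$-th call of the restricted run. Partition according to its round and its set of times, and apply $(\star)$. On $\Omega$, restoring the withheld true functions changes its answer with the same probability as offering a new decoy at those times. This probability is at most $wq/M$.

If no answer is changed by such a restoration, the actual run equals the restricted run. A union bound gives
$$P(\Omega\text{ holds and the runs differ})\le wq^2/M\le1/8 .$$

**Step 6: the error.** The restricted run never offers the true function at time $0$. Its output $\hat\mu$ is therefore independent of the uniform signs $\phi_{0,1}(x)$ at the $J-n$ unobserved points. With probability tending to one, $|\hat\mu-\mu_0|\ge c_0$ on a fraction at least $1/2-o(1)$ of all points, and every point has probability $(1+o(1))/J$. The actual run thus has average squared error at least $\frac34\cdot\frac12c_0^2-o(1)$. Letting $J\to\infty$ proves $\mathcal E_R\ge c_0/2$.

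**Step 7: averages.** Let $N=2wR+1$. Draw one uniform sign $\sigma$ and set $z_{0,1}=\sigma$ for all patients, so that $E\mu_0=\sigma c_0$. The checks of the assumptions and the passage to the ideal law are unchanged.

Suppose a call in round $r$ involves a time after the first $wr$ blocks and before the last $wr$ blocks. It misses one of the blocks $w(r-1)+1,\dots,wr$, and one of the corresponding blocks counted from the end. Withhold the true functions between these two missed blocks.

On $\Omega$, both blocks are cut. The withheld functions are therefore independent of $\sigma$ and of the true functions on both sides, and they have the law of a new decoy as in $(\star)$. Step 5 applies unchanged.

This restricted run never uses the true functions in the middle block. Flip $\sigma$ and all true functions before that block. Since the middle block is cut, the flip preserves the joint law of $\sigma$ and everything the run uses. Since the classes are symmetric, it leaves the output unchanged. So, on $\Omega$, the restricted output misses $\sigma c_0$ by at least $c_0$ with probability at least $1/2$. The actual output does so with probability at least $\frac7{16}-\frac18-o(1)$, which exceeds $\frac14$ for large $J$. ∎

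### A.3 Proofs of Theorem 2 and Corollary 1

**Lemma 4.** *For $1\le R\le\tau$, some partition into $R$ consecutive nonempty blocks satisfies $\prod_g\Lambda_g\ge e^{-3R}S_R(\lambda)$.*

*Proof.* We may assume $S_R>0$. Choose $x>0$ so that the numbers $v_k=\min\{1,x\lambda_k\}$ sum to $R$. Let $\Pi=\prod_k\max\{1,x\lambda_k\}$. Then
$$x^RS_R\le\prod_k(1+x\lambda_k)\le\Pi\prod_k(1+v_k)\le e^R\,\Pi .$$

Divide $(0,R]$ into consecutive half-open intervals of lengths $v_1,\dots,v_\tau$. Draw $U$ uniformly from $(0,1)$, and let $k_g$ index the interval containing $U+g-1$. The indices $k_1<\dots<k_R$ include every $k$ with $v_k=1$. Use the blocks $(k_{g-1},k_g]$, where $k_0=0$, and add any remaining times to the last block.

Let $d_g$ be the distance from $U+g-1$ to the right end of its interval, and set $d_0=1-U$. The $v_k$ in block $g$ sum to at least $1-d_{g-1}$. Hence
$$x\Lambda_g\ge(1-d_{g-1})\max\{1,x\lambda_{k_g}\}.$$
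Moreover,
$$E\sum_{g=0}^{R-1}\log(1-d_g)\ge-1+\sum_k\int_0^{v_k}\log(1-y)\,dy\ge-1-R.$$
Some value of $U$ therefore gives $x^R\prod_g\Lambda_g\ge e^{-R-1}\Pi$. Combining this with the first display proves the claim. ∎

*Proof of Theorem 2.* Since $K\le\Gamma$, we have $dP^{(k)}/dP\le e^{4\Gamma}$. Coverage thus holds for all functions, with constant $e^{2\Gamma}$. For the basic learner, $G=0$ and $D\le e^{2\Gamma}$, so Lemma 2 gives the upper bound.

Without closure, apply Lemma 1 with a best approximation to $\mu_k$ as $f^*$. This adds $C\epsilon_k$ to (4). The paths ending at a time $k\ge1$ have total weight at most $C\lambda_k\prod_j(1+C_0\lambda_j)\le C'\lambda_k$. This gives the additional term.

For the lower bound, note that $\tanh y\ge y\tanh(\Gamma)/\Gamma$ on $[0,\Gamma]$. Lemmas 3(C) and 4 then give $\mathcal E_R\ge c^RS_R$ for $R\le\tau$. For $R=\tau+1$ this term is zero.

The term $\sqrt{m/n}$ is classical. Let $H_0$ be uniform on $m$ points, with no later covariates, $\pi_0=1/2$, and constant $\pi_k=\hat\pi_k$. Let $Y$ be a sign with mean $I_0u(H_0)$, where $u$ takes values $\pm\frac18\sqrt{m/n}$. The classes $\mathcal F_0=\{u\}$ and $\mathcal F_k=\{I_0u\}$, taken over all such $u$, satisfy Assumption 3. Changing one value of $u$ changes the law of the sample by Kullback–Leibler divergence at most $1/8$. Assouad's lemma (Tsybakov, 2009, Section 2.7) gives $\mathcal E_R\ge c\sqrt{m/n}$. ∎

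*Proof of Corollary 1.* Place instance (C) in an observed baseline stratum of probability $\delta^2$. Outside this stratum, set $\pi_k=\hat\pi_k$, and set $Y$ and all functions in the classes to zero. The mean-square condition then holds.

Patients outside the stratum can be simulated. A meta-learner for the new problem thus yields one for instance (C), with error at most $1/\delta$ times as large. Lemma 3 applies with $c_0\ge\tanh(1)^R$. ∎

### A.4 Proof of Theorem 3

Use $N$ windows of length at most $\lceil(\tau+1)/N\rceil=\lfloor\tau/N\rfloor+1$. Give each window one round, look-ahead $\tau+1$, and $\lfloor n/N\rfloor$ observations. The claim is trivial if $n<N$.

In Lemma 2 we have $G=0$, $S_1=0$, and $D\le e^{\kappa\lfloor\tau/N\rfloor}$. Inequality (5) gives the upper bound. Each window needs only the regression at its first time. A call of width $w$ performs $w$ successive regressions by ordering tuples lexicographically, so $R$ rounds suffice.

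The condition in the lower bound cannot hold if $N>\tau$. Otherwise, apply Lemma 3(O) with blocks of length at least $\lfloor\tau/N\rfloor$. ∎

### A.5 Proof of Theorem 1

Constants may now depend on $\alpha$. Put $\beta=(1-2\alpha)/8$ and $\psi(y)=\log n/\log(e+(\log n)/y)$, with $\psi(0)=0$. The function $\psi$ is increasing and at most $\log n$.

**Upper bound.** Set
$$L=1+\Big\lfloor\frac{\beta\log n}{2\kappa}\Big\rfloor,\qquad u=\lambda+\frac1L .$$
Then $D\le n^\beta$ and $\tau u\le\Lambda+2K/(\beta\log n)$. Use windows of length $1+\lfloor c_1\log n/u\rfloor$, except for one that may be shorter. Give each window $\lfloor n/(\tau+1)\rfloor$ observations.

In every window, $G+\Lambda_0\le c_1\log n$. Choose $c_1\le1$ so that $C^Ge^{(C+2)\Lambda_0}\le n^\beta$, with $C$ from Lemma 2. The first term in that lemma is then $O(n^{5\beta/2-1/2})$.

Let $\Lambda'=\min\{\Lambda,\log n\}$, which bounds $\Lambda_0$. Run $G+i_0$ rounds in the window, where $i_0=1+\lfloor C_1\psi(\Lambda')\rfloor$. If $\Lambda=0$, the second term in Lemma 2 vanishes. Otherwise, since $S_i\le\Lambda_0^i/i!$, it is at most
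$$e^{2\Lambda_0}C^G\,(Ce\Lambda'/i_0)^{i_0}.$$
Put $x=(\log n)/\Lambda'\ge1$. For a sufficiently large $C_1\ge2$,
$$\frac{i_0}{Ce\Lambda'}\ge\frac{C_1x}{Ce\log(e+x)}\ge\sqrt{e+x}.$$
So the second term is at most $n^{\beta-1}$. By (5), the total error is $O(n^{7\beta/2-1/2})=O(n^{-\alpha-\beta/2})$.

If there is one window, the number of rounds is at most $1+\tau/L+C_1\psi(\Lambda)$. If there are several, then $\tau u>c_1\log n$. There are then $O(\tau u/\log n)$ windows, each with $O(\log n)$ rounds. In both cases the number of rounds is
$$O\big(1+K/\log n+\Lambda+\psi(\Lambda)\big).$$
We have $\Lambda=O(\psi(\Lambda))$ when $\Lambda\le\log n$, and $\psi(\Lambda)\le\Lambda$ otherwise.

Windows of length one achieve the same error bound in $\tau+1$ rounds. Using the schedule with fewer rounds proves the upper bound and needs at most $(\tau+1)^2$ calls. To estimate $E\mu_0$, fit on half of the sample and average over the other half. This adds an error of $O(n^{-1/2})$.

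**Lower bound.** We identify numbers of blocks $N$ for which Lemma 3 gives an error larger than $n^{-\alpha}$.

*Overlap.* Let $N_1=\tau/\lceil2\log n/\kappa\rceil$, so that $N_1\ge cK/\log n$. For $N\le N_1$, we can choose blocks with $K_g\ge2\log n$. Since $\tau/n\le1/8$ for large $n$, case (O) gives error at least $1/2$.

*Confounding.* Let $\Lambda>0$. For $N\le\tau$, choose blocks of length at least $\tau/(2N)$. Case (C) gives error at least $\frac12e^{-h(N)}$, where
$$h(N)=N\log\coth\frac{\Lambda}{2N}$$
is increasing in $N$.

- If $\Lambda\le\log n$, let $N_2=\frac\alpha4\psi(\Lambda)$. Since $\coth y\le1+1/y$, we get $h(N_2)\le N_2\log(1+2N_2/\Lambda)\le\frac\alpha4\log n$.
- If $\Lambda>\log n$, let $N_2=\frac\alpha4\Lambda/\log(e+\Lambda/\log n)$. Since $\log\coth y\le2/(e^{2y}-1)$, we get $h(N_2)\le2N_2(\log n)/\Lambda\le\frac\alpha2\log n$.

Thus every $N\le\min\{\tau,N_2\}$ gives error at least $\frac12n^{-\alpha/2}$, which exceeds $n^{-\alpha}$ for large $n$. Set $N_2=0$ if $\Lambda=0$.

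Taking $N=R$ shows that $R^*>\min\{\tau,\max\{N_1,N_2\}\}$. For the average, taking $N=2R+1$ gives the same inequality with $2R^*+1$ on the left. Together with $R^*\ge1$, these inequalities prove the lower bounds. ∎
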